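# A NOTE ON THE STRONG CONVERGENCE OF A KERNEL REGRESSION ESTIMATOR: A PROOF WITHOUT TRUNCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $Y_j^*=g(x_j^*)+e_j^*$, where $g$ is continuous on $[0,1]$, the design is nonrandom with largest gap $O(n^{-1})$, and $\{e_j^*\}$ is an i.i.d. sequence with mean zero and a finite moment of order $p>1$. Fang (1984) showed that the Cheng–Lin estimator, with a bounded, compactly supported kernel density and bandwidth $n^{-d}$, $0<d<1-1/p$, converges almost surely to $g$ at each point of $(0,1)$. We give a short proof that uses no truncation and quotes no probability inequality or law of large numbers. It rests on one random series with finite mean and one derivative at zero.

**Key Words:** Nonparametric regression, kernel estimator, strong consistency, weighted sums, self-normalization.

---

Suppose that an unknown function $g$ on $[0,1]$ is observed with noise,

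$$Y_j^*=g(x_j^*)+e_j^*,\qquad j=1,\dots,n. \tag{1}$$

The design points $x_j^*\in[0,1]$ are nonrandom, come in any order, and may depend on $n$. The errors are the first $n$ terms of one i.i.d. sequence with mean zero, and $e^*$ stands for a generic term.

Arrange the design points as $x_1\le\dots\le x_n$, breaking ties by label, and let $Y_i$ be the response observed at $x_i$. Put $x_0=0$, $x_{n+1}=1$ and $\delta_n=\max_{1\le i\le n+1}(x_i-x_{i-1})$. The estimator of Cheng and Lin [1] is

$$g_n(x)=\sum_{i=1}^n Y_i\int_{x_{i-1}}^{x_i}a_n^{-1}k\Big(\frac{x-z}{a_n}\Big)\,dz, \tag{2}$$

where $a_n>0$ is the bandwidth and the kernel $k$ satisfies

(i) $k\ge0$;

(ii) $k$ vanishes outside $[-L,L]$ for some $L>0$;

(iii) $\int k(z)\,dz=1$.

Cheng and Lin studied the strong convergence of $g_n$ for errors with at least two moments. Fang [2] reached every order $p>1$, in the theorem below. His proof truncates the errors and splits $g_n-g$ into four terms, each with its own estimate. The random part of $g_n$ is a weighted sum of i.i.d. variables, and strong laws for such sums have a large literature; see Choi and Sung [3], Thrum [4] and Cuzick [5]. The shortest earlier route to the theorem that we know is the standard one through truncation and Bernstein's inequality (compare [6], [7]). One cuts the errors at $n^{1/p}$, shows that almost surely the cut eventually changes nothing, recenters, bounds the variance, and applies the inequality.

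The proof in this note needs none of these steps, and it is the same for all $p>1$. It keeps the exponential moment method, which [2] also uses, but replaces $\exp(u)$ by the bounded function $\exp(u-|u|^p)$. Subtracting a power in the exponent is an idea from the theory of self-normalized sums; see Shao [8] and de la Peña, Klass and Lai [9]. Differentiating a transform at zero is borrowed from the characteristic function proof of Khinchin's weak law. What we add is the observation that here all the subtracted terms are bounded, for all large $n$ at once, by a single finite random variable. The theorem itself is Fang's.

**Theorem.** *Let $k$ be bounded and satisfy* (i)–(iii), *and let $g$ be continuous on $[0,1]$. Suppose that $E|e^*|^p<\infty$ for some $p>1$, that $\delta_n=O(n^{-1})$, and that $a_n=n^{-d}$ with $0<d<1-1/p$. Then, for every $x\in(0,1)$,*

$$g_n(x)\to g(x)\qquad\text{a.s.} \tag{3}$$

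**Proof:** Let $w_{nj}$ be the coefficient of $Y_j^*$ in (2), and put $S_n=\sum_{j=1}^n w_{nj}e_j^*$. With $\|k\|=\sup k$,

$$0\le w_{nj}\le\|k\|\,\delta_n/a_n=O(n^{d-1}),\qquad \sum_{j=1}^n w_{nj}\le1. \tag{4}$$

For large $n$ the window $[x-La_n,\,x+La_n]$ lies in $[0,1-\delta_n]\subset[0,x_n]$, so the weights sum to exactly $1$. Also $w_{nj}=0$ unless $|x_j^*-x|\le La_n+\delta_n$. Hence

$$|g_n(x)-g(x)-S_n|\le\sup_{|y-x|\le La_n+\delta_n}|g(y)-g(x)|\to0, \tag{5}$$

and it remains to prove that $S_n\to0$ a.s.

Choose $\beta$ with $1/p<\beta<1-d$, and set

$$t_n=(\log n)^2,\qquad Z=\sum_{j=1}^\infty|j^{-\beta}e_j^*|^p .$$

Since $\beta p>1$, $Z$ has finite mean and so is finite a.s. Since $\beta<1-d$, (4) shows that for large $n$ we have $t_nw_{nj}\le n^{-\beta}\le j^{-\beta}$ for all $j\le n$. Thus

$$\sum_{j=1}^n|t_nw_{nj}e_j^*|^p\le Z. \tag{6}$$

Let $f(u)=\exp(u-|u|^p)$. As $p>1$, $f$ is bounded and $f(0)=f'(0)=1$, so $|f(u)-1|\le K|u|$ for some constant $K$. By dominated convergence, $(Ef(se^*)-1)/s\to Ee^*=0$ as $s\to0$. Given $\varepsilon>0$, we therefore have

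$$Ef(se^*)\le1+\varepsilon|s|\le\exp(\varepsilon|s|)\qquad\text{for all small }|s|. \tag{7}$$

Apply (6), independence, and (7) with $s=\pm t_nw_{nj}$, which is at most $n^{-\beta}$ in absolute value. For all $n$ from some $n_0$ on, and for either sign,

$$E\exp(\pm t_nS_n-Z)\le\prod_{j=1}^nEf(\pm t_nw_{nj}e_j^*)\le\exp(\varepsilon t_n).$$

Adding the two signs and summing over $n$ gives

$$E\Big[\exp(-Z)\sum_{n\ge n_0}\exp\{t_n(|S_n|-2\varepsilon)\}\Big]\le2\sum_{n\ge n_0}\exp(-\varepsilon t_n)<\infty. \tag{8}$$

Because $\exp(-Z)>0$ a.s., the series inside the expectation converges a.s. Its terms are then eventually less than $1$, which means that $|S_n|<2\varepsilon$ for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ gives $S_n\to0$ a.s., and (3) follows from (5). ∎

**Remark.** Under the same assumptions, one null set serves for every $x$: almost surely, $g_n\to g$ uniformly on each compact subinterval of $(0,1)$.

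Write $S_n(x)$ to show the dependence on $x$. The bounds (4) hold for all $x\in[0,1]$, and neither $Z$ nor $n_0$ depends on $x$. So in (8) we may also sum over the grid $G_n=\{mn^{-4}:0\le m\le n^4\}$. Since $\sum_n(n^4+1)\exp(-\varepsilon t_n)<\infty$, this gives $\max_{x\in G_n}|S_n(x)|\to0$ a.s.

Each weight has the form $\int_{(x-x_i)/a_n}^{(x-x_{i-1})/a_n}k(u)\,du$, so it is Lipschitz in $x$ with constant $2\|k\|/a_n\le2\|k\|n$. Also $|e_j^*|\le nZ^{1/p}$ for $j\le n$. Hence $S_n(x)$ varies by at most $2\|k\|Z^{1/p}/n$ between neighboring grid points, and $\sup_{0\le x\le 1}|S_n(x)|\to0$ a.s. Finally, (5) holds uniformly on compact subintervals of $(0,1)$ because $g$ is uniformly continuous.
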